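# A sharp threshold for Brownian limits of kernel change point estimators under mixing conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the kernel CUSUM estimator of a change point has a Brownian limit as the jump vanishes. The data form a $p$-variate piecewise stationary series of length $T$ with one interior change. We assume compactly supported $r$-Hölder densities, geometric $\alpha$-mixing and bounded bivariate densities. The $L_2$ jump is $\kappa\to0$, and the deterministic bandwidth $h\le c_h\kappa^{1/r}$ satisfies $Th^p\kappa^2\ge\log^8T$. The answer depends on
$$\Theta=Th^p\kappa^{2+2r/(2r+p)}\ell ,$$
where $\ell=\log(1/\kappa)$ if $r\ge p$, and $\ell=1$ if $r<p$ or the data are independent. If $\Theta\to0$, every limit law of the standardized error is that of the minimizer of a two-sided Brownian motion with drift. If $\Theta\to\infty$, any centred, unit-variance Lévy process with atomless marginals can take the place of the Brownian motion. A universal Brownian limit therefore requires an *upper* bound on the signal-to-noise ratio. The condition under which Madrid Padilla et al. (2023) derive their Brownian limit implies $\Theta\to\infty$. Under that condition, even for independent data, uniformly valid critical values at level $1-\alpha$ are of order $1/\alpha$, rather than $\log(1/\alpha)$.

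## 1 Introduction

This paper concerns the limiting distribution of change point estimators built from kernel density estimates. We observe $X_1,\dots,X_T\in\mathbb R^p$, with $\alpha$-mixing coefficients
$$\alpha_k\le e^{-2ck},\qquad k\ge1. \tag{1}$$
The marginal density is $f_-$ up to an unknown time $\eta$ and $f_+$ afterwards. Both densities are $r$-Hölder, and the jump size is $\kappa=\|f_+-f_-\|_{L_2}$.

Inference on change points usually rests on a dichotomy. For a fixed jump, the estimation error behaves like the minimizer of a random walk whose law depends on the model. For a vanishing jump, the walk becomes a Brownian motion, and only variances have to be estimated. Results of this kind are available for means (Yao, 1987; Bai, 1994), functional data (Aue et al., 2009) and general moments (Luo et al., 2026).

Madrid Padilla, Xu, Wang, Madrid Padilla and Yu (2023), henceforth MP23, bring this dichotomy to the model above. They use a bandwidth of order $\kappa^{1/r}$. Their Theorem 2b states that, when $\kappa\to0$, the error multiplied by $\kappa^{2+p/r}$ converges to the minimizer of $|u|+\widetilde\sigma_\infty B(u)$. The proof uses their Assumption 4, which reads
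$$T\kappa^{3+3p/r}\gg T^{p/(2r+p)}\log T. \tag{2}$$

This statement has two limitations. Firstly, $\widetilde\sigma_\infty=0$ (see Section 4.4), so the limit is a point mass. Secondly, we show that under (2) no other deterministic normalization gives a nondegenerate Brownian limit for all models. We find the correct normalization, and the threshold at which the Brownian limit stops being universal.

Section 2 gives the model and summarizes the results, and Section 3 defines the estimators. Section 4 contains the theorems and a discussion of related work, and Section 5 concludes. The proofs are in the appendices.

### 1.1 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb R^p)$, and $*$ for convolution. A function belongs to $\mathcal H^r(L)$ if, at every $x_0\in\mathbb R^p$, its Taylor polynomial of the largest degree below $r$ has error at most $L|x-x_0|^r$. The coefficient $\alpha_k$ is the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $t$, $A\in\sigma(X_s:s\le t)$ and $A'\in\sigma(X_s:s\ge t+k)$.

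The model may change with $T$, while $p,r,L,M,c,c_0$ and the kernel stay fixed. We write $x\lesssim y$ for $x=O(y)$ and $x\ll y$ for $x=o(y)$. Throughout,
$$a=\frac{2r}{2r+p}\in(0,1).$$
Lévy processes are indexed by $\mathbb R$ and vanish at zero, and $B$ is a standard two-sided Brownian motion. For a càdlàg function $\mathbb Q$, $\arg\min\mathbb Q$ is the minimizer of $\min\{\mathbb Q(u),\mathbb Q(u-)\}$.

## 2 Model setup

The refinement step of MP23 works on an interval containing one change point, so we consider a single change.

**Assumption 1.**

**a.** The sequences $(X_t)_{t\le\eta}$ and $(X_t)_{t>\eta}$ are distributed as stretches of strictly stationary sequences $X^-$ and $X^+$. Their marginal densities $f_\pm$ lie in $\mathcal H^r(L)$ and are supported in $[0,1]^p$.

**b.** Each of $X$, $X^-$ and $X^+$ satisfies (1). In each of them, any two observations at distinct times have a joint density bounded by $M$.

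**c.** $2c_0T\le\eta\le(1-2c_0)T$, where $0<c_0<1/4$.

**d.** With $\delta=f_+-f_-$, the jump $\kappa=\|\delta\|$ is positive and tends to zero.

This is a special case of the model of MP23, with stationarity and the uniformity of $M$ made explicit. We consider two classes of models.

- The *mixing class* contains all models satisfying Assumption 1. For this class, $\ell=\log(1/\kappa)$ if $r\ge p$ and $\ell=1$ if $r<p$.
- The *independent class* contains those with independent observations. For this class, $\ell=1$.

For a bandwidth $h$, define
$$\Theta=Th^p\kappa^{2+a}\ell. \tag{3}$$

### 2.1 Summary of the results

The following hold in either class, under Assumption 1 and the kernel and bandwidth conditions of Assumptions 2 and 3.

- If $\Theta\to0$, all limit laws of the standardized error are Brownian (Theorem 1). The error is $O_p(\kappa^{-2})$, and its scale includes a term caused by estimating the densities.
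- If $\Theta\to\infty$, and the constants $L,M$ are large enough, every centred, unit-variance Lévy process with atomless marginals occurs in the limit (Theorem 2). Under (2), the examples also apply to the refined estimator with data-driven tuning.
- For independent data with $Th^p\kappa^3\to\infty$, the worst-case limiting probability that the standardized error exceeds $x$ is of order $1/x$ for large $x$ (Theorem 3). The Brownian tail is exponential.

## 3 Kernel change point estimators

Let $\mathcal K_h(x)=h^{-p}\mathcal K(x/h)$ and $F_t=\mathcal K_h(\cdot-X_t)$. Write $\bar F_A$ for the average of $F_t$ over $t\in A$.

**Definition 1 (CUSUM estimator).** The estimator $\widehat\eta$ is any maximizer, over $c_0T\le t\le(1-c_0)T$, of
$$G(t)=\frac{t(T-t)}{T}\,\big\|\bar F_{(0,t]}-\bar F_{(t,T]}\big\|^2 .$$

Here $G$ is the squared norm of the CUSUM statistic of MP23. Maximizing it is also kernel least squares in the sense of Arlot et al. (2019).

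**Definition 2 (Refined estimator).** Given $s<\eta_0<e$, the estimator $\widetilde\eta$ is any minimizer, over $s<t<e$, of
$$Q(t)=\sum_{s<i\le t}\|F_i-\bar F_{(s,\eta_0]}\|^2+\sum_{t<i\le e}\|F_i-\bar F_{(\eta_0,e]}\|^2 .$$

Display (8) of MP23 has $\eta_0=\eta$, and in practice $\eta_0$ is a preliminary estimate. We state the results for $\widehat\eta$. By Lemma 3, they hold equally for $\widetilde\eta$ with $(s,\eta_0,e)=(0,\eta,T)$.

## 4 Limiting distributions

**Assumption 2 (The kernel function).** The kernel $\mathcal K$ is symmetric, Lipschitz and compactly supported, and integrates to one. Moreover, $\|f*\mathcal K_b-f\|_\infty\le Cb^r$ for all $b>0$ and $f\in\mathcal H^r(L)$.

**Assumption 3 (Bandwidth and signal-to-noise ratio).** The bandwidth is deterministic, and
$$h\le c_h\kappa^{1/r},\qquad Th^p\kappa^2\ge\log^8T,$$
where $c_h>0$ is a sufficiently small constant.

For $h\asymp\kappa^{1/r}$, the second inequality is the consistency condition of MP23, up to the power of the logarithm.

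To describe the scale of the error, put
$$\delta_h=\delta*\mathcal K_h,\qquad \mu=\|\delta_h\|^2,\qquad g=\delta_h*\mathcal K_h .$$
Let $\sigma_\pm^2(\phi)=\sum_{k\in\mathbb Z}\operatorname{Cov}\{\phi(X_0^\pm),\phi(X_k^\pm)\}$, and define
$$v_\pm=\sigma_\pm^2(g)+\frac{T\,\|\mathcal K*\mathcal K\|^2\|f_-\|^2}{\eta(T-\eta)h^p},\qquad v=\frac{v_-+v_+}{2},\qquad m=\frac{4v}{\mu^2}. \tag{4}$$
We always have $(Th^p)^{-1}\lesssim v\lesssim\kappa^2$ and $m\lesssim\kappa^{-2}$.

### 4.1 Brownian limits

**Theorem 1.** Let Assumptions 1–3 hold, in either class. Suppose that
$$\kappa^{2+a}\ell\ll v. \tag{5}$$
This is true for every sequence of models when $\Theta\to0$. Along any subsequence on which $v_\pm/v\to\theta_\pm^2$,
$$\frac{\widehat\eta-\eta}{m}\xrightarrow{\mathcal D}\arg\min_{u\in\mathbb R}\big\{|u|+\theta_{\operatorname{sign}(u)}B(u)\big\}.$$
For independent data, $v_\pm/v\to1$.

The threshold has a simple explanation. One observation moves the criterion by at most order $\kappa^a$, and a run of dependent observations moves it by order $\kappa^a\ell$. Over $m$ steps the criterion fluctuates by $m\mu\asymp v/\kappa^2$, so (5) is a Lindeberg condition. If the change occurs where the densities are small, then $\sigma_\pm^2(g)$ can be much smaller than $\kappa^2$. In that case only the second term of (4) guarantees (5), and this term decreases as $T$ grows.

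### 4.2 Lévy limits

**Theorem 2.** Let $L$ and $M$ exceed constants depending only on $r$ and $p$. Fix either class, a kernel, and sequences $\eta,\kappa,h$ satisfying Assumptions 1c, 1d, 2 and 3, with $\Theta\to\infty$. Let $Z$ be a Lévy process with $\mathbb EZ(1)=0$ and $\mathbb EZ(1)^2=1$, such that $Z(u)$ has no atoms for $u\ne0$.

**a.** There is a sequence of models in the class, with these values of $\eta$ and $\kappa$, for which $v_\pm/v\to1$ and
$$\frac{\widehat\eta-\eta}{m}\xrightarrow{\mathcal D}\arg\min_{u\in\mathbb R}\{|u|+Z(u)\}.$$

**b.** Suppose also that $Th^{2p}\kappa^3\gg\log^6T$. Then the same limit holds for $\widetilde\eta$ computed with any data-dependent $s,e,\eta_0$ and bandwidth $\widehat h$ such that $\eta_0-\eta=o_p(T)$ and, for some constant $c_1>0$,
$$\mathbb P\big\{h/2\le\widehat h\le2h,\ \min(\eta-s,e-\eta)\ge c_1T\big\}\to1 .$$

For $h\asymp\kappa^{1/r}$, condition (2) implies both $\Theta\to\infty$ and the extra condition in part b.

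**Corollary 1.** Under the conditions of Theorem 2, there is a sequence of models for which no deterministic rescaling of $\widehat\eta-\eta$ converges to any of the limit laws in Theorem 1.

### 4.3 Consequences for confidence intervals

Consider the interval $\widehat\eta\pm xm$. Let $\operatorname{err}(x)$ be the supremum of $\limsup_T\mathbb P(|\widehat\eta-\eta|>xm)$ over sequences of models in the independent class with given $\eta$ and $\kappa$.

**Theorem 3.** Let $L,M$, the kernel and $\eta,\kappa,h$ be as in Theorem 2, with $Th^p\kappa^3\to\infty$. For every $x>0$,
$$\sup_{J>1}\big\{e^{-x/J^2}-e^{-1/(J+1)}\big\}\le\operatorname{err}(x)\le\frac2x .$$

Taking $J=2x$ gives the lower bound $(1+o(1))/(4x)$ as $x\to\infty$. The smallest uniformly valid critical value at level $1-\alpha$ therefore lies between $(1+o(1))/(4\alpha)$ and $2/\alpha$.

In contrast, $\mathbb P(\inf_{u\ge x}\{u+B(u)\}\le0)\le e^{-x/2}$, so the Brownian critical value is at most $2\log(2/\alpha)$. The Brownian $99\%$ critical value is just below $5$. With $x=5$ and $J=12$, Theorem 3 gives a limiting error above $3.9\%$, even when $m$ is known.

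### 4.4 Discussion

**Tuning parameters.** With $h\asymp\kappa^{1/r}$, Theorem 1 applies to all models in the range
$$T^{-1/(2+p/r)}\ll\kappa\ll T^{-1/(2+a+p/r)},$$
up to logarithmic factors. For $r=p=1$ this is $T^{-1/3}\ll\kappa\ll T^{-3/11}$, whereas (2) requires $\kappa\gg T^{-1/9}$.

Undersmoothing restores the Brownian limit for larger jumps. Suppose that $T\kappa^{2+p/r}\gg\log^8T$ and $\kappa^a\le\log^{-10}T$. Then the choice $h^p=\log^8T/(T\kappa^2)$ satisfies Assumption 3 and gives $\Theta\to0$. The error remains $O_p(\kappa^{-2})$.

**Related work.** The closest result is Theorem 2b of MP23. In our notation, their variance is
$$\widetilde\sigma^2_\infty=\lim\kappa^{p/r-2}\,T^{-1}\operatorname{Var}\sum_{t\le T}g(X_t).$$
By Lemma 1 the expression under the limit is $O(\kappa^{p/r})$. Hence $\widetilde\sigma_\infty=0$ under Assumption 1, and their limit says only that the error is $o_p(\kappa^{-2-p/r})$.

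Dümbgen (1991) studies nonparametric estimators based on seminorms of empirical measures, and Garreau and Arlot (2018) give localization rates for kernel least squares. Both assume independence. Brownian limits with unequal sides appear in Bai (1997).

The second term of (4) has a counterpart in Wang and Shao (2023), where estimation noise drives a Brownian limit for high-dimensional means. That this term involves no autocovariances is a familiar feature of kernel smoothing (Robinson, 1983).

Compound Poisson limits are classical for fixed jumps in threshold models (Chan, 1993), and Dachian (2010) relates limits of Poisson type to the Brownian one. Song, Banerjee and Kosorok (2016) obtain other non-Brownian limits through misspecification. In Theorem 2 the model is correctly specified and the jump vanishes. To our knowledge, the threshold (3) and the realization of this whole family of Lévy limits are new.

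Our examples concern intervals calibrated by a variance. They do not contradict the distribution-free guarantees that Hore and Ramdas (2026) obtain from exchangeability.

## 5 Conclusion

A vanishing $L_2$ jump does not by itself make the kernel estimator asymptotically Brownian. Under Assumptions 1–3, the Brownian family is the only possibility when $\Theta\to0$, and it is far from the only one when $\Theta\to\infty$. Geometric mixing moves the threshold by a logarithmic factor exactly when $r\ge p$.

We have not treated the critical case $\Theta\asymp1$, data-driven bandwidths in Theorem 1, or the estimation of $m$. It would also be useful to know whether a bootstrap, such as that of Cho and Kirch (2022) for means, adapts to all the limits in Theorem 2.

# Appendices

Appendices A–C prove the main results, using the lemmas in Appendices D and E. Throughout,
$$D=h^{-p},\qquad q=\lceil\log^2T\rceil,\qquad\lambda=\log(1/\kappa),\qquad\mathcal L=\mathcal K*\mathcal K .$$
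Let $f_t$ be the density of $X_t$, $Y_t=F_t-\mathbb EF_t$ and $S_A=\sum_{t\in A}Y_t$. Index sets are always intersected with $\{1,\dots,T\}$. Put $S_j=S_{(\eta,\eta+j]}$ for $j\ge0$ and $S_j=-S_{(\eta+j,\eta]}$ for $j<0$. Define
$$\varepsilon=\frac{S_{(\eta,T]}}{T-\eta}-\frac{S_{(0,\eta]}}{\eta},\qquad U_j=\langle\delta_h,S_j\rangle,\qquad V_j=\langle\varepsilon,S_j\rangle .$$
Note that $\langle\delta_h,Y_t\rangle=g(X_t)-\mathbb Eg(X_t)$.

For an integer $n$, *splitting $\varepsilon$ at $n$* means writing $\varepsilon=\varepsilon^L+\varepsilon^{\rm in}+\varepsilon^R$. The three parts collect the terms with $t\le\eta-n$, with $\eta-n<t\le\eta+n$, and with $t>\eta+n$.

We use repeatedly that
$$\frac DT\le\frac{\kappa^2}{\log^8T},\qquad\mu\asymp\kappa^2,\qquad\|g\|\lesssim\kappa,\qquad\|\delta\|_\infty+\|g\|_\infty\lesssim\kappa^a . \tag{6}$$
The second relation holds because $\|\delta_h-\delta\|\lesssim h^r$ and $c_h$ is small. For the last, use $\|\delta\|_\infty\le\|\delta*\mathcal K_b\|_\infty+Cb^r\lesssim\kappa b^{-p/2}+b^r$ with $b=\kappa^{2/(2r+p)}$.

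We have $f_\pm\le M$ and $\|f_\pm\|\ge1$. Together with Lemma 1a, this gives $D/T\lesssim v\lesssim\kappa^2$, and so $m\lesssim\kappa^{-2}\le T/\log^8T$.

## A Proof of Theorem 1

Condition (5) says that $m\mu\gg\kappa^a\ell$. In particular, $m\gg1/\kappa$. Put
$$\xi_t=\frac{2\{g(X_t)-\mathbb Eg(X_t)\}}{m\mu}.$$
Let $l=1$ in the independent class and $l=\lceil5\lambda/c\rceil$ in the mixing class. In both cases $\alpha_l\le\kappa^{10}$.

**Step 1: short windows.** Call $|\xi_t|+\dots+|\xi_{t+l}|$ a window sum. We claim:

(i) All window sums are bounded by a deterministic $o(\lambda)$.

(ii) For some $\omega_T\to0$ and $c'>0$, with probability at least $1-\kappa^{c'}$, all window sums with $|t-\eta|\le2m\lambda$ are at most $\omega_T$.

By (6), every window sum is $O(l\kappa^a/(m\mu))$. This proves (i). It also proves (ii), except in the mixing class with $r<p$.

In that case, call $t$ heavy if $|g(X_t)|>m\mu/\lambda^2$. The set where $|g|$ exceeds this level has volume $O(\kappa^2\lambda^4/(m\mu)^2)$. By the bound on bivariate densities, the probability that some window in the range contains two heavy times is at most
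$$Cm\lambda^2\cdot\frac{\kappa^4\lambda^8}{(m\mu)^4}\lesssim\frac{\lambda^{10}\kappa^2}{(m\mu)^3}\lesssim\lambda^{10}\kappa^{2-3a}.$$
Here $2-3a=2(p-r)/(2r+p)>0$. Since $|\mathbb Eg(X_t)|\lesssim\kappa$, a window with at most one heavy time has sum
$$O\Big(\frac{\kappa^a}{m\mu}+\frac l{\lambda^2}+\frac{l\kappa}{m\mu}\Big)=o(1).$$

**Step 2: tightness.** For an interval $I$ on one side of $\eta$, stationarity and Lemma 1a give
$$\Big|\operatorname{Var}\sum_{t\in I}\phi(X_t)-|I|\sigma_\pm^2(\phi)\Big|\lesssim\|\phi\|^2 . \tag{7}$$
Since $\kappa\ll m\mu$, it follows that $\operatorname{Var}\sum_I\xi_t\lesssim|I|/m+o(1)$ for every interval $I$.

Fix $\epsilon>0$ and $K\ge1$, and consider $J=2^iKm$ for $i\ge0$. For $J\le\kappa^{-3}$ we apply Lemma 2, using (ii) if $J\le m\lambda$ and (i) otherwise. This gives
$$\mathbb P\Big(\max_{|j|\le2J}|U_j|>\epsilon\mu J\Big)\lesssim\frac m{\epsilon^2J}+\kappa^{c'}+\kappa^7 .$$
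There are $O(\lambda)$ such values of $J$. For $J>\kappa^{-3}$, Lemma 1b and (12) bound the same probability by $C\log^2J/(\epsilon^2\kappa^2J)$. Summing over $J$,
$$\mathbb P\Big(\sup_{|j|\ge Km}|U_j|/|j|>\epsilon\mu\Big)\le C/(\epsilon^2K)+o(1).$$

Since $\sqrt{D/(Tm)}\lesssim\mu$, Lemma 4 bounds the corresponding probability for $V_j$ by $C/(\epsilon\sqrt K)+o(1)$. For a small fixed $\epsilon$, Lemma 3 now shows that $\widehat\eta-\eta=O_p(m)$.

By Lemmas 3 and 5, it remains to prove that, on each interval $[-K,K]$ with the uniform topology,
$$\frac{2(U_{\lfloor mu\rfloor}+V_{\lfloor mu\rfloor})}{m\mu}\xrightarrow{\mathcal D}\theta_{\operatorname{sign}(u)}B(u). \tag{8}$$
Passing to subsequences, we may assume that $D/(Tv)$ either tends to zero or is bounded below.

In the first case, Lemma 4 shows that $V$ is negligible in (8). We then set $\gamma=0$ and go to Step 5. In the second case, $D\gtrsim T\kappa^3$ and $D\gtrsim\kappa^{-p/r}$, so $D$ exceeds a positive power of $T$. Steps 3 and 4 treat this case.

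**Step 3: decoupling.** The argument is a discretization in the spirit of Bradley (1983). Let $n=\lceil Km\rceil$ and $W=(\eta-n,\eta+n]$. Split $\varepsilon$ at $nq=o(T)$. By Lemma 1d,
$$\max_{|j|\le n}|\langle\varepsilon^{\rm in},S_j\rangle|=O_p(nD\log^4T/T)=o_p(m\mu).$$
Put $\gamma^L=\mathcal K_h*\varepsilon^L$ and $\gamma^L_t(x)=\gamma^L(x)-\int\gamma^Lf_t$, so that $\langle\varepsilon^L,Y_t\rangle=\gamma_t^L(X_t)$. Define $\gamma^R$ and $\gamma_t^R$ in the same way. These functions, and $g$, have suprema and Lipschitz constants bounded by a fixed power of $T$.

Let $[\cdot]$ denote rounding to a grid of mesh $T^{-C}$, with $C$ large. Up to $o_p(1)$, the process in (8) is a deterministic function of
$$\big([X_t],\ [\gamma_t^L([X_t])],\ [\gamma_t^R([X_t])]\big)_{t\in W}.$$
This vector takes at most $T^{C'n}$ values. It equals $(x_t,y_t,z_t)_{t\in W}$ exactly on the intersection of the three events
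$$\{[\gamma_t^L(x_t)]=y_t\ \forall t\},\qquad\{[X_t]=x_t\ \forall t\},\qquad\{[\gamma_t^R(x_t)]=z_t\ \forall t\}.$$
These events depend on three successive time intervals, separated by gaps of at least $n(q-1)$. The probability of their intersection is therefore within $2\alpha_{n(q-1)}$ of the product of their probabilities.

We have $T^{C'n}\alpha_{n(q-1)}\to0$. So the law of the vector changes by $o(1)$ in total variation if the data on the three intervals are made independent. We assume this independence from now on, and put $\gamma=\gamma^L+\gamma^R$. Lemma 1 still applies, with $M^2$ in place of $M$.

**Step 4: the conditional variance.** We show that
$$\sigma_\pm^2(g+\gamma)=v_\pm+o_p(v). \tag{9}$$
Fix a sign. Write
$$\sigma_\pm^2(\phi)=\langle\phi,\Sigma\phi\rangle=\int\phi^2f_\pm+\sum_{k\ge0}\langle\phi,\Sigma_k\phi\rangle .$$
Here $\Sigma_0$ has kernel $-f_\pm\otimes f_\pm$, and $\Sigma_k$ collects the covariances at lags $\pm k$. The operator $\Sigma$ is bounded and positive semidefinite. Each $\Sigma_k$ has Hilbert–Schmidt norm $O(1)$ and operator norm $O(e^{-ck})$.

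By Lemma 1b, $\mathbb E\langle\phi,\gamma\rangle^2\lesssim\|\phi\|^2/T$ and $\mathbb E\|\gamma\|^2\lesssim D/T$. Hence
$$\mathbb E\langle\Sigma g,\gamma\rangle^2\lesssim\frac{\sigma_\pm^2(g)}T\ll v^2,\qquad\sum_k\mathbb E|\langle\gamma,\Sigma_k\gamma\rangle|\lesssim\frac{\sqrt D}T\sum_k\min(1,\sqrt De^{-ck})\ll\frac DT .$$

It remains to evaluate
$$\int\gamma^2f_\pm=\sum_{s,t}c_sc_t\langle RY_s,Y_t\rangle,\qquad R\phi=\mathcal K_h*\{f_\pm(\mathcal K_h*\phi)\}.$$
The weight $c_t$ equals $-1/\eta$, $0$ or $1/(T-\eta)$ on the three parts of the split.

For the diagonal terms, the densities are equicontinuous and $\|\delta\|_\infty\to0$. Thus, uniformly in $t$,
$$\langle RY_t,Y_t\rangle=\int\mathcal L_h(x-X_t)^2f_\pm(x)\,dx+O(1)=D\{\|\mathcal L\|^2f_-(X_t)+o(1)\}.$$
By Lemma 1a and Chebyshev's inequality, the diagonal contributes the second term of (4), up to $o_p(D/T)$.

For $s\ne t$, the bound on bivariate densities gives $\mathbb E|\langle RY_s,Y_t\rangle|\lesssim1$. Cut time into blocks of length $q$. Off-diagonal pairs in equal or adjacent blocks contribute $O_p(q/T)$.

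Group the other pairs by the largest length $2^iq$ at which their dyadic blocks are neither equal nor adjacent. At length $2^iq$ there are $O(T/(2^iq))$ products of two blocks. By Lemma 1c, each product contributes $O(2^iq\sqrt D/T^2)$ in $L_1$.

The off-diagonal total is therefore $O_p\{(q+\sqrt D\log T)/T\}=o_p(D/T)$. This proves (9).

**Step 5: the invariance principle.** By Lemma 1b, Lemma 1e and (6), $\|\gamma\|+l\|\gamma\|_\infty=o_p(\kappa)$. Condition on $\gamma$. By a further subsequence argument, we may treat $\gamma$ as deterministic, with $o$ in place of $o_p$ here and in (9).

Redefine $\xi_t$ with $g+\gamma$ in place of $g$. Claims (i) and (ii) still hold. By (7) and (9), for intervals $I$ of length $O(m)$ on one side of $\eta$,
$$\operatorname{Var}\sum_{t\in I}\xi_t=\theta_\pm^2|I|/m+o(1).$$
We now follow the route of Billingsley (1968, Section 19).

On an interval of length $\epsilon m$, the two inequalities of Lemma 2 bound the probability that a partial sum exceeds $3x$ in absolute value by $(C\epsilon/x^2)^2+o(1)$. A union bound over $O(K/\epsilon)$ intervals shows that the partial sum process is tight and that its limits are continuous.

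Increments over separated intervals are asymptotically independent, because $m\to\infty$. Every limit is thus continuous with independent increments, and so it is Gaussian.

To identify its mean and variance, it suffices to bound the third moment of $Z^*$, the largest absolute partial sum on $(\eta-Km,\eta+Km]$. Apply the last part of Lemma 2, first with (ii) and then with (i). For a large constant $x_0$ and all integers $i\ge1$,
$$\mathbb P(Z^*>2ix_0)\le2^{-i}+C(\kappa^{c'}+\kappa^8),\qquad\mathbb P(Z^*>6i\lambda)\le2^{-i}+C\kappa^8 .$$
Also $Z^*\lesssim\lambda\kappa^{-2}$. Use the first bound below $6\lambda^2$ and the second above it. This gives $\mathbb E(Z^*)^3=O(1)$, and (8) follows.

Finally, for independent data,
$$|v_+-v_-|\le\Big|\int g^2\delta\Big|+\mu\Big|\int g(f_++f_-)\Big|\lesssim\kappa^{2+a}\ll v .\qquad\square$$

## B Proofs of Theorem 2 and Corollary 1

We place the change in a small region of low density, which the series visits rarely, in runs of length $k$. Take $k=\lceil\lambda/(2c)\rceil$ in the mixing class with $r\ge p$, and $k=1$ otherwise. Thus $k\asymp\ell$.

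**Step 1: the shape of the change.** Fix $\epsilon>0$. Fix also a measure $\nu$ with masses $\nu_1,\dots,\nu_d$ at nonzero points $y_1,\dots,y_d$, such that $\sum_i\nu_iy_i^2=1$. Put $\Lambda=\sum_i\nu_i$.

We need smooth, compactly supported functions $\psi,\phi$ and probability densities $\varphi_1,\dots,\varphi_d$ of the same kind, with
$$\int\psi=0,\quad\|\psi\|=1,\quad\phi\ge|\psi|,\quad\int\psi^2\phi\le\epsilon,\quad\psi=y_i\text{ on }\operatorname{supp}\varphi_i .$$
Take a smooth, compactly supported $\chi$ that equals $1$ on some ball and has $\int\chi=0$ and $\|\chi\|=1$. Take a smooth, compactly supported $\bar\chi\ge|\chi|$. For small $\varrho>0$, let
$$\psi(x)=y_*\chi\{\varrho(x-x_*)\}+\sum_iy_i\chi\{(x-x_i)/\varrho\},\qquad y_*^2\varrho^{-p}+\varrho^p\sum_iy_i^2=1 .$$
Define $\phi$ by the same formula, with $\bar\chi$ in place of $\chi$ and absolute values on the coefficients. Choose the centres so that the terms have disjoint supports. Then
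$$\int\psi^2\phi\lesssim|y_*|^3\varrho^{-p}+\varrho^p\sum_i|y_i|^3\to0\quad\text{as }\varrho\to0 .$$
Finally, take $\varphi_i$ supported in a ball on which $\psi=y_i$.

**Step 2: the model.** For a small constant $\tau>0$, define a width $b$, a height $H$ and a time unit $n$ by
$$H=\tau b^r,\qquad Hb^{p/2}=\kappa,\qquad n=\frac{2k}{Hb^p}.$$
Then $H=\tau^{1-a}\kappa^a$, $n\kappa^2=2kH$, $k/n\to0$ and $h/b\to0$. Also $n\ge1/\kappa$ for large $T$.

Fix a smooth density $f_*$ supported in $[0,1/3]^p$. Write $\psi^b(x)=\psi\{(x-z)/b\}$ with $z=(2/3,\dots,2/3)$, and similarly for the other functions.

Let $(\zeta_t)_{t\in\mathbb Z}$ be i.i.d. marks, with $\mathbb P(\zeta_t=y_i)=\nu_i/n$ and $\zeta_t=0$ otherwise. Let $N_t$ count the nonzero marks among $\zeta_{t-k+1},\dots,\zeta_t$, and put
$$\pi=\mathbb P(N_t\ge1)\le k\Lambda/n=\Lambda Hb^p/2 .$$
Given the marks, draw the $X_t$ independently, as follows.

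- If $N_t\ge1$ and the latest nonzero mark is $y_i$, use the density $b^{-p}\varphi_i^b$.
- If $N_t=0$, use the density $c_Tf_*+H(\phi^b\pm\psi^b/2)/(1-\pi)$, with the minus sign for $t\le\eta$. Here $c_T\le1$ is the normalizing constant.

For $k=1$ the observations are independent. We now check Assumption 1 for large $T$.

Both segments are stationary, and $\delta=H\psi^b$ has norm $\kappa$. The densities $f_\pm$ are combinations of $f_*$, with coefficient at most $1$, and of $\phi^b,\psi^b,\varphi_i^b$, with coefficients $O(\tau b^r)$. The Hölder constant of $b^r\psi^b$ does not depend on $b$, and the same is true for the other functions. Thus the Hölder constant of $f_\pm$ is at most that of $f_*$ plus $O(\tau)$.

For $k=1$, bivariate densities are at most $\|f_*\|_\infty^2+o(1)$. For $k>1$ there is an additional term $O(\pi b^{-2p})=O(\tau b^{r-p})$, which is $O(\tau)$ because $r\ge p$. So a small enough $\tau$ meets the bounds $L$ and $M$.

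We have $\alpha_j=0$ for $j\ge k$. Setting all marks up to time $t$ to zero makes the future of $t$ independent of its past, and alters the future with probability at most $\pi$. Hence, for $1\le j<k$,
$$\alpha_j\le2\pi\le\Lambda\kappa b^{p/2}\le\kappa\le e^{-2cj}.$$

**Step 3: the scores.** We have $g=H(\psi*\mathcal L_{h/b})^b$. Therefore $\|g-\delta\|_\infty=o(H)$, and $g$ vanishes on the support of $f_*$. Similarly, $\mu/\kappa^2\to1$. Write
$$g(X_t)/H=\zeta_t+\dots+\zeta_{t-k+1}+R_t .$$
The events $N_t=0$, $N_t=1$ and $N_t\ge2$ contribute at most $(3\epsilon/2+o(1))Hb^p$, $o(k/n)$ and $O(k^2/n^2)$ to $\mathbb ER_t^2$, respectively. Thus
$$\mathbb ER_t^2\le(3\epsilon+o(1))k/n .$$

By Kolmogorov's formula, there is a probability measure $\Gamma$ such that
$$\log\mathbb Ee^{i\vartheta Z(1)}=\int\frac{e^{i\vartheta y}-1-i\vartheta y}{y^2}\,\Gamma(dy).$$
Now let $(\nu,\epsilon)$, and with them the shapes and $\tau$, depend on $T$. We do this so that $\epsilon\to0$ and $y^2\nu(dy)\to\Gamma$ weakly.

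All the error terms above are deterministic. By a diagonal argument, the dependence on $T$ can be so slow that they still vanish, Assumption 1 still holds, and
$$\frac{k\Lambda^2}n\to0,\qquad\tau^{1-a}\Theta\to\infty,\qquad\Big(1+\Lambda+\int\phi\Big)\sup_{h'\le2h}\|\psi*\mathcal L_{h'/b}-\psi\|_\infty\to0 . \tag{10}$$
Then $\mathbb ER_t^2=o(k/n)$ and $\operatorname{Var}\{g(X_t)/H\}=O(k/n)$.

Both $R_t$ and $g(X_t)$ are independent along each residue class modulo $k$. For any centred sequence $\rho_t$ with this property, the inequalities of Doob and Minkowski give
$$\mathbb E\max_{j\le J}\Big|\sum_{t\le j}\rho_t\Big|^2\le8kJ\max_t\mathbb E\rho_t^2,\qquad J\ge k. \tag{11}$$
Hence the long-run variance of $R_t$ is $o(k^2/n)$. That of the moving sum of marks is $(1+o(1))k^2/n$. It follows that
$$\sigma_\pm^2(g)\sim\frac{k^2H^2}n=\frac{n\kappa^4}4=\frac{kH\kappa^2}2 .$$
By (10), this is much larger than $D/T$. Consequently $v_\pm/v\to1$ and $m/n\to1$. Lemma 4 also gives $\sup_j|V_j|/(|j|\vee n)=o_p(\mu)$.

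**Step 4: the limit.** Apply (11) on dyadic ranges. For fixed $x>0$,
$$\mathbb P\Big(\sup_{|j|\ge Kn}|U_j|/|j|>x\mu\Big)\lesssim\frac1{x^2K}.$$
With Lemma 3, this gives $\widehat\eta-\eta=O_p(n)$.

Let $W_j$ be the two-sided random walk with $W_0=0$ and $W_j-W_{j-1}=\zeta_{\eta+j}-\mathbb E\zeta_0$. By Lemma 3 and (11), uniformly in $|j|\le Kn$,
$$\frac{G(\eta)-G(\eta+j)}{n\kappa^2}=\frac{|j|}n+\frac1k\sum_{i=0}^{k-1}(W_{j-i}-W_{-i})+o_p(1).$$
Since $\Lambda^2/n\to0$,
$$\log\mathbb Ee^{i\vartheta W_{\lfloor n\rfloor}}=\int(e^{i\vartheta y}-1-i\vartheta y)\,\nu(dy)+o(1)\to\log\mathbb Ee^{i\vartheta Z(1)}.$$
For arrays with i.i.d. rows, this implies that $W_{\lfloor nu\rfloor}$ converges to $Z(u)$ in the Skorokhod topology (Skorokhod, 1957).

Fix $|x|<K$. By (10), with probability tending to one, the nonzero marks with $|t-\eta|\le2Kn$ are more than $2k$ apart. Also, none of them is within $2k$ of $\eta$, $\eta+xn$ or $\eta\pm Kn$.

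On this event the averaging over $i$ replaces each jump by a linear passage lasting $k$ steps. The drift over $k$ steps is $O\{k(1+\sqrt\Lambda)/n\}=o(1)$. So the averaging changes the infima over $[-K,x]$ and $[x,K]$ by $o(1)$. These infima therefore converge jointly to those of $|u|+Z(u)$, and Lemma 5 proves part a.

**Step 5: data-dependent tuning.** We have $h\,\partial_h\mathcal K_h=\widetilde{\mathcal K}_h$, where $\widetilde{\mathcal K}(x)=-p\mathcal K(x)-x\cdot\nabla\mathcal K(x)$ is bounded and compactly supported. The moment bound in Lemma 1d also holds for $\widetilde{\mathcal K}$. Integrating over the bandwidth shows that Lemma 1d holds uniformly over bandwidths in $[h/2,2h]$.

The two averages in $Q$ therefore equal $f_\pm*\mathcal K_{\widehat h}+o_p(1)\delta_{\widehat h}+\varepsilon_\pm$, with scalar $o_p(1)$ factors and $\|\varepsilon_\pm\|^2=O_p(D\log^3T/T)$. Write $\widehat S_j$ for $S_j$ at bandwidth $\widehat h$. Expanding the squares gives, uniformly in $j$,
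$$Q(\eta+j)-Q(\eta)=(1+o_p(1))\kappa^2|j|+(2+o_p(1))\langle\delta_{\widehat h},\widehat S_j\rangle+O_p\big(D\sqrt{|j|/T}\log^3T\big).$$
The last term is $o_p\{\kappa^2(|j|\vee n)\}$, because $n\ge1/\kappa$ and $T\kappa^3\gg D^2\log^6T$.

The function $\delta*\mathcal L_{\widehat h}-g$ vanishes on the support of $f_*$. An observation falls outside that support with probability at most $Hb^p(\Lambda+\int\phi)$. By the maximal ergodic inequality, the proportion of such observations between $\eta$ and $\eta+j$ is $O_p$ of this quantity, uniformly in $j$. The last condition in (10) then gives $\langle\delta_{\widehat h},\widehat S_j\rangle=U_j+o_p(\kappa^2|j|)$.

By (11), $\sup_j|U_j|/(|j|\vee n)=O_p(\kappa^2)$. Hence
$$Q(\eta+j)-Q(\eta)=\kappa^2|j|+2U_j+o_p\{\kappa^2(|j|\vee n)\},$$
and Step 4 applies without change. $\square$

**Proof of Corollary 1.** Choose $Z$ with a Gaussian part and a Lévy measure $\Pi$ such that $\Pi(-\infty,-y)\asymp y^{-3}$ as $y\to\infty$. Put $\mathbb Q(u)=|u|+Z(u)$.

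Let $E_x$ be the event that a jump below $-4x$ occurs in $(x,2x]$, so that $\mathbb P(E_x)\asymp x^{-2}$. Let $\mathbb Q'$ be $\mathbb Q$ with these jumps removed. It is independent of $E_x$, and it equals $\mathbb Q$ outside $E_x$. By the strong law of large numbers,
$$\mathbb P\{\inf\mathbb Q'>-x,\ \mathbb Q'(2x)<3x\}\to1 .$$
On the intersection of this event with $E_x$, we have $\mathbb Q(2x)<\inf_{u\le x}\mathbb Q(u)$. Thus $\mathbb P(\arg\min\mathbb Q>x)\gtrsim x^{-2}$.

The laws in Theorem 1 are nondegenerate and have exponential tails. The convergence of types theorem completes the proof. $\square$

## C Proof of Theorem 3

**Step 1: the lower bound.** Since $a<1$, the hypothesis implies $\Theta\to\infty$ in the independent class. Let $Z_0(u)=u/J-JN(u)$, where $N$ is a two-sided Poisson process of rate $J^{-2}$ and $J>1$. Then $Z_0$ is centred with unit variance. The process $\mathbb Q_0(u)=|u|+Z_0(u)$ is nonnegative for $u\le0$.

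Suppose that the first positive jump time lies in $(x,J^2/(J+1))$. Then
$$\inf_{u>x}\mathbb Q_0(u)<0=\inf_{u\le x}\mathbb Q_0(u).$$
This event has probability at least $e^{-x/J^2}-e^{-1/(J+1)}$.

Apply Theorem 2 to $Z=\sqrt\epsilon B+\sqrt{1-\epsilon}\,Z_0$, with $B$ independent of $Z_0$. As $\epsilon\to0$, the two infima converge almost surely to those of $\mathbb Q_0$. Fatou's lemma gives the lower bound.

**Step 2: the upper bound.** Let $\bar g=\int g(f_-+f_+)/2$. Then $\mu=\int(g-\bar g)\delta$, $|\delta|\le f_-+f_+$ and $\int|\delta|\le\kappa$. The Cauchy–Schwarz inequality gives
$$\mu^2\le\kappa\{\sigma_-^2(g)+\sigma_+^2(g)+\mu^2/2\}.$$
Hence $v\gtrsim\kappa^3\gg D/T$ and $m\gtrsim1/\kappa$.

By Lemmas 3 and 4, the event $|\widehat\eta-\eta|>xm$ forces $\sup_{|j|>xm}|U_j/j|\ge(1-o_p(1))\mu/2$. On each side of $\eta$, the averages $U_j/j$ form a reverse martingale. By Doob's inequality, the probability of this event is at most
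$$(1+o(1))\frac{4\{\sigma_-^2(g)+\sigma_+^2(g)\}}{\mu^2xm}+o(1)\le\frac2x+o(1).\qquad\square$$

## D $\alpha$-mixing inequalities

We use three known results.

- *Dehling and Philipp (1982, Lemma 2.2).* Let $\xi,\xi'$ be bounded random elements of a separable Hilbert space, whose $\sigma$-fields have mixing coefficient $\alpha$. Then $|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le10\alpha\operatorname{ess\,sup}\|\xi\|\operatorname{ess\,sup}\|\xi'\|$.

- *Merlevède, Peligrad and Rio (2009, Theorem 2).* Let $\xi_t$ be centred real variables satisfying (1), with $|\xi_t|\le A$ and $\sup_s\sum_t|\operatorname{Cov}(\xi_s,\xi_t)|\le\mathsf v$. For $n\ge2$,
$$\mathbb P\Big(\Big|\sum_{t\le n}\xi_t\Big|\ge x\Big)\le2\exp\Big\{-\frac{c'x^2}{\mathsf vn+A^2+xA\log^2n}\Big\},$$
where $c'>0$ depends only on $c$.

- *The Rademacher–Menshov inequality.* If Hilbert-valued variables satisfy $\mathbb E\|\sum_{t\in I}\xi_t\|^2\le\mathsf v|I|$ for all intervals $I$, then
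$$\mathbb E\max_{j\le J}\Big\|\sum_{t\le j}\xi_t\Big\|^2\lesssim\mathsf vJ\log^2(2J). \tag{12}$$

**Lemma 1.** Under Assumptions 1–3 the following hold. Parts b and c remain true if the summands carry deterministic weights in $[-1,1]$.

**a.** $|\operatorname{Cov}\{\phi(X_s),\phi'(X_t)\}|\lesssim e^{-c|s-t|}\|\phi\|\|\phi'\|$, and likewise for $X^\pm$.

**b.** $\mathbb E\langle\phi,S_A\rangle^2\lesssim|A|\|\phi\|^2$ and $\mathbb E\|S_A\|^2\lesssim|A|D$.

**c.** If $A$ lies on one side of $I$ at distance at least $q$, and $R$ is an operator of norm $O(1)$, then $\mathbb E\langle RS_A,S_I\rangle^2\lesssim|A||I|D$.

**d.** $\mathbb E\sup_{j\ne0}\|S_j\|^2/|j|\lesssim D\log^3T$.

**e.** With probability tending to one, $\|\mathcal K_h*S_A\|_\infty\lesssim\sqrt{TD\log T}$ for all intervals $A$.

*Proof.* **a.** For $s=t$, use $f_t\le M$. For $s\ne t$, consider the operator whose kernel is the joint density minus the product of the marginals. Its norm is $O(\alpha_{|s-t|})$ from $L_\infty$ to $L_1$, and $O(1)$ from $L_1$ to $L_\infty$. The Riesz–Thorin theorem gives the claim. This use of interpolation follows Bradley and Bryc (1985).

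**b.** Apply part a to $\phi*\mathcal K_h$. For the second bound, apply it to $\mathcal K_h(x-\cdot)$ and integrate over the bounded set of relevant $x$.

**c.** Apply the Dehling–Philipp inequality to $RS_A\otimes RS_A$ and $S_I\otimes S_I$. At a cost of $T^C\alpha_q=o(1)$, the two sums may be taken independent. Then use both bounds in part b.

**d.** Apply (12) and part b on $O(\log T)$ dyadic ranges.

**e.** At a fixed point, the summands satisfy the Bernstein inequality above with $A,\mathsf v\lesssim D$. By (6), a large multiple of $\sqrt{TD\log T}$ is exceeded with probability at most $T^{-C}$, for any prescribed $C$. Take a union bound over the intervals and over a grid of polynomial size, and use the Lipschitz property of $\mathcal L$. $\square$

The next lemma adapts the stopping arguments of Ottaviani and Hoffmann-Jørgensen.

**Lemma 2.** Let $I$ be an interval, and for $t\in I$ let $\xi_t$ be a centred function of $X_t$. Suppose that the sum over any subinterval has variance at most $\mathsf v$. Let $P(x)$ be the maximum, over subintervals, of the probability that some initial partial sum exceeds $x$ in absolute value.

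Let $\Omega$ be the event that any $l+1$ or fewer consecutive $|\xi_t|$ sum to at most $\omega$. Put $\beta=\mathbb P(\Omega^c)+|I|\alpha_l$. For $x\ge3\omega$ and $y>0$,
$$P(x)\le\frac{18\mathsf v}{x^2}+\beta,\qquad P(x+y+\omega)\le P(x)P(y)+\beta .$$
If also $P(x)\le1/2$, then $P(2ix)\le2^{-i}+2\beta$ for all integers $i\ge1$.

*Proof.* Let $Z_1,\dots,Z_N$ be the partial sums over a subinterval, and put $Z_j=Z_N$ for $j>N$. Let $E_j$ be the event that $j$ is the first index with $|Z_j|>x$.

By mixing and Chebyshev's inequality,
$$\sum_j\mathbb P\big(E_j,\ |Z_N-Z_{j+l}|>x/3\big)\le9\mathsf v/x^2+N\alpha_l .$$
On the rest of $\bigcup_jE_j$, the event $\Omega$ implies $|Z_N|>x/3$. This gives the first inequality.

On $E_j\cap\Omega$, we have $|Z_i|\le x+\omega$ for all $i\le j+l$. To exceed $x+y+\omega$, some partial sum starting after $j+l$ must then exceed $y$. Mixing gives the second inequality, and iterating it gives the last claim. $\square$

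## E Additional technical results

**Lemma 3.** Under Assumptions 1–3, uniformly over $c_0T\le\eta+j\le(1-c_0)T$,
$$G(\eta)-G(\eta+j)=\rho_j(\mu|j|+2U_j)+2\rho_j'V_j+o_p(\mu|j|).$$
The numbers $\rho_j,\rho'_j$ are deterministic, bounded away from zero and infinity, and equal to $1+O(|j|/T)$. When $(s,\eta_0,e)=(0,\eta,T)$, the same expansion holds for $Q(\eta+j)-Q(\eta)$, for all $j$, with $\rho_j=\rho_j'=1$.

*Proof.* Put
$$w_t=\frac T{t(T-t)},\qquad d_t=\min(t,\eta)-\frac{t\eta}T,\qquad C_t=S_{(0,t]}-\frac tTS_{(0,T]}.$$
Then $G(t)=w_t\|C_t-d_t\delta_h\|^2$. For $t=\eta+j$, set $\rho_j=w_td_t$ and $\rho_j'=w_t/w_\eta$. Direct calculation gives
$$\rho_0=1,\qquad w_\eta d_\eta^2-w_td_t^2=\rho_j|j|,\qquad w_\eta C_\eta=-\varepsilon,\qquad C_t=C_\eta+S_j-\frac jTS_{(0,T]} .$$
Expand the square, and use $|w_t-w_\eta|\lesssim|j|/T^2$. Put $A=\|C_\eta\|+\|S_{(0,T]}\|$, so that $A=O_p(\sqrt{TD})$. The terms not displayed in the lemma are bounded by a constant times
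$$\frac{|j|\kappa A}T+\frac{|j|A^2}{T^2}+\frac{\|S_j\|^2}T .$$
By Lemma 1d and (6), this is $o_p(\mu|j|)$, uniformly in $j$.

For $Q$, let $\bar Y_\pm$ be the averages of $Y_t$ on the two segments. Then
$$Q(\eta+j)-Q(\eta)=\big\langle2S_j+|j|\delta_h-j(\bar Y_-+\bar Y_+),\ \delta_h+\varepsilon\big\rangle,$$
and $\|\bar Y_\pm\|=o_p(\kappa)$. $\square$

**Lemma 4.** Under Assumptions 1–3, if $J\gtrsim1/\kappa$, then
$$\sup_j\frac{|V_j|}{|j|\vee J}\le N_J+o_p(\mu),$$
where $N_J\ge0$ and $\mathbb EN_J\lesssim\sqrt{D/(TJ)}$.

*Proof.* For each $n=2^i\lceil J\rceil$, up to the first such value exceeding $T$, we bound $\max_{|j|\le n}|V_j|/n$. Split $\varepsilon$ at $n+q$. By Lemma 1d, the part $\varepsilon^{\rm in}$ contributes $O_p(D\log^4T/T)=o_p(\mu)$, uniformly in $n$.

For $\varepsilon^L$, cut $(\eta-n,\eta+n]$ into consecutive blocks $I$ of length $q$, the last possibly shorter. Put $\Xi_I=\langle\varepsilon^L,S_I\rangle$. By the Dehling–Philipp inequality, the conditional mean of $\Xi_I$ given $(X_t:t<\min I-q)$ has $L_1$ norm at most $T^C\alpha_q$.

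Up to these negligible terms, the odd blocks form a martingale difference sequence, and so do the even blocks. By Lemma 1c, $\sum_I\mathbb E\Xi_I^2\lesssim nD/T$. Doob's inequality then bounds the expected maximum of the sums over whole blocks by $C\sqrt{nD/T}$.

By Lemma 1e and (6), with probability tending to one, every incomplete block, for every $n$, contributes at most
$$2q\|\mathcal K_h*\varepsilon^L\|_\infty\lesssim\kappa\log^{-3/2}T=o(\mu J).$$

The part $\varepsilon^R$ is treated in the same way, with time reversed. Dividing by $n$ and summing the geometric series completes the proof. $\square$

**Lemma 5.** Let $\mathbb Q$ be one of the limit processes in Theorems 1 and 2. Then $\xi=\arg\min\mathbb Q$ exists and is unique almost surely. Let $u_T=O_p(1)$ minimize a random function $\mathbb Q_T$. Suppose that, for all $|x|<K$, the infima of $\mathbb Q_T$ over $[-K,x]$ and $[x,K]$ converge jointly in distribution to those of $\mathbb Q$. Then $u_T\xrightarrow{\mathcal D}\xi$.

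*Proof.* A minimizer exists because $\mathbb Q(u)/|u|\to1$ almost surely. If there were two, then $\inf_{u\le x}\mathbb Q=\inf_{u\ge y}\mathbb Q$ for some rationals $x<y$. The difference of these infima is the sum of $\mathbb Q(y)-\mathbb Q(x)$ and an independent variable, so it has no atoms. If one of $\theta_\pm$ is zero, the infimum is negative and is attained on the other side, where the same argument applies.

By uniqueness, $x<\xi<K$ implies $\inf_{[-K,x]}\mathbb Q>\inf_{[x,K]}\mathbb Q$. The portmanteau theorem therefore gives
$$\limsup_T\mathbb P(-K\le u_T\le x)\le\mathbb P(\xi\le x)+\mathbb P(\xi\ge K).$$
Letting $K\to\infty$ yields $\limsup_T\mathbb P(u_T\le x)\le\mathbb P(\xi\le x)$. The same argument gives $\limsup_T\mathbb P(u_T\ge x)\le\mathbb P(\xi\ge x)$, and the two bounds prove the convergence. $\square$
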